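# On the limits of proper equitable scoring rules that are sensitive to distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Taggart and Loveday (2026) introduced the generalized diagonal score, which is proper and equitable, and showed that it fails to penalize some badly misspecified forecasts. This paper asks how much of that failure can be repaired by a rule that, like theirs, is *sensitive to distance*: moving probability towards the observation never worsens the score.

For $N$ ordered categories with positive climatological probabilities, we give an exact answer. We construct the *two-tail score*, which uses the signs of $N(N-1)/2$ comparisons between a lower tail and an upper tail. With positive weights, it penalizes every misspecification that any proper, equitable, distance-sensitive rule penalizes. No continuity or smoothness is assumed.

For real-valued outcomes, suppose that the predictive distribution function crosses the climatological one once, from below. We prove that under every such rule, any fraction less than one of the forecast probability can be moved to the crossing point at no expected cost. For a normal climatology, we also determine exactly which normal forecasts, no wider than the climatology, can be told apart.

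## 1 Introduction

A scoring rule is *proper* if a forecaster cannot improve their expected score by misreporting their beliefs (Gneiting and Raftery, 2007). It is *equitable* if every fixed forecast has the same expected score when the observation is drawn from climatology (Gandin and Murphy, 1992). Jolliffe and Stephenson (2008) showed that the two requirements conflict for smooth rules with binary outcomes. Ben Bouallègue et al. (2018) met both with the diagonal score.

Taggart and Loveday (2026) extended that construction to the generalized diagonal score (GDS), whose special cases include, up to equivalence, the SEEPS, Gerrity and Peirce scores. They also identified its weakness. The GDS records only which side of the climatological cumulative distribution function (CDF) the predictive CDF lies on, so very different forecasts can be equally optimal (their Theorem 2 and Figure 2). Some ties are inevitable, because a forecaster who believes the climatology is indifferent between all forecasts. Their analysis leaves open whether the other ties come from equitability or from the particular form of the GDS.

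We study this question for rules that are *sensitive to distance* (Staël von Holstein, 1970). This is the classical way of requiring a rule to respect the ordering of the outcomes. It holds for the GDS, the ranked probability score and the continuous ranked probability score (CRPS). Our contributions are as follows.

- We construct the two-tail score, which is proper, equitable and sensitive to distance for any climatology (Proposition 1).
- For categories with positive climatological probabilities, we prove that no rule with these three properties detects a misspecification that a positively weighted two-tail score misses (Theorem 1). Every such rule is piecewise constant, with jumps confined to $N(N-1)/2$ explicit hyperplanes.
- We measure the room for improvement. Among generic categorical forecasts with a crossing point, the GDS distinguishes at most $N$ classes, whereas the optimum is $N^{(1+o(1))N}$ (Corollary 1).
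- For any climatology, we show that none of these rules can penalize a partial collapse of a forecast onto its crossing point. This follows from a sharp inequality that also covers inequitable rules (Theorem 2).
- For real-valued outcomes we find further unavoidable ties (Theorem 3). For a normal climatology and normal forecasts no wider than it, the two-tail score breaks all the others (Corollary 2).

Two other constructions are close to ours. Jose et al. (2009) give distance-sensitive rules that incorporate a baseline distribution, but theirs are strictly proper and hence not equitable. Ramdas (2026) elicits a positive normal mean, together with the variance, using rewards whose expectation is the same for every report under centred normal distributions. That construction uses a spherical normalization and does not impose sensitivity to distance.

Our proofs use the convex representation of proper rules (McCarthy, 1956; Savage, 1971) and the idea of increasing differences (Topkis, 1998). Building a score as a mixture of binary decision problems follows Schervish (1989) and Ehm et al. (2016).

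Sections 2–5 state the results. Section 6 gives examples and Section 7 discusses scope and implications. All proofs are in the appendix.

## 2 Mathematical setting and notation

The outcome $Y$ takes values in $I$, which is either an interval or the set $[N]=\{1,\dots,N\}$ with $N\ge2$. Let $\mathcal P$ be the class of Borel probability distributions on $I$, identified with their CDFs. The climatology is $G\in\mathcal P$, and $\delta_y$ is the point mass at $y$.

Let $\mathcal P_0\subseteq\mathcal P$ be a convex class containing $G$. A scoring rule is a function $S:\mathcal P_0\times I\to\mathbb R$ such that $S(\tilde F,\cdot)$ is measurable and $F$-integrable for all $F,\tilde F\in\mathcal P_0$. Lower scores are better. The expected cost of reporting $\tilde F$ while believing $F$ is
$$D_S(F,\tilde F)=\mathbb E_F S(\tilde F,Y)-\mathbb E_F S(F,Y).$$
Thus $S$ is proper if $D_S\ge0$, and equitable with respect to $G$ if $D_S(G,\cdot)=0$.

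**Definition 1.** The distribution $F'$ is *closer to $y$* than $F$ if $F'(z)\le F(z)$ for all $z<y$ and $F'(z)\ge F(z)$ for all $z\ge y$. A rule $S$ is *sensitive to distance* if $S(F',y)\le S(F,y)$ whenever $F'$ is closer to $y$ than $F$.

We write $\mathcal S(G,\mathcal P_0)$ for the class of rules on $\mathcal P_0$ that are proper, equitable with respect to $G$ and sensitive to distance.

We call $\chi\in I$ a *crossing point* of $F$ if $F$ is closer to $\chi$ than $G$. This is the notion of Ben Bouallègue (2021) and Taggart and Loveday (2026), applied to the whole outcome space. A forecast that crosses $G$ several times need not have a crossing point in this sense.

## 3 The two-tail score

Let $T(G)$ be the set of pairs $(s,t)\in I^2$ with $s\le t$, $G(s)>0$ and $G(t)<1$. For such a pair write $p=G(s)$ and $q=1-G(t)$, and define
$$a_{s,t}(y)=q\,\mathbb 1\{y\le s\}-p\,\mathbb 1\{y>t\},\qquad \Delta_{s,t}(F)=\mathbb E_F\,a_{s,t}(Y)=qF(s)-p(1-F(t)).$$
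The *contrast* $\Delta_{s,t}(F)$ is positive when $F(s)/G(s)$ exceeds $(1-F(t))/(1-G(t))$. In that case the forecast favours the lower tail over the upper tail, relative to climatology.

Let $\kappa_{s,t}(F)$ equal $1$, $p/(p+q)$ or $0$ according as the contrast is positive, zero or negative. The elementary score
$$E_{s,t}(F,y)=\kappa_{s,t}(F)\,p\,\mathbb 1\{y>t\}+(1-\kappa_{s,t}(F))\,q\,\mathbb 1\{y\le s\}$$
charges a penalty when the observation falls in the tail that was not favoured. Given a finite Borel measure $\nu$ on $T(G)$, the *two-tail score* is
$$\mathrm{TTS}(F,y)=\int_{T(G)}E_{s,t}(F,y)\,\mathrm d\nu(s,t).$$

**Proposition 1.** *For every $G\in\mathcal P$, the two-tail score is bounded and belongs to $\mathcal S(G,\mathcal P)$. Moreover,*
$$D_{\mathrm{TTS}}(F,\tilde F)=\int_{T(G)}|\Delta_{s,t}(F)|\,|\kappa_{s,t}(F)-\kappa_{s,t}(\tilde F)|\,\mathrm d\nu(s,t).\tag{1}$$

When $s=t$, the contrast is $F(t)-G(t)$. The GDS is a mixture of the scores $E_{t,t}$, with the convention that $\kappa=1$ at a zero contrast. The proof of Proposition 1 shows that it too is sensitive to distance. The additional resolution of the two-tail score comes from pairs with $s<t$.

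## 4 Optimal forecasts for categorical outcomes

In this section $I=[N]$ and every category has positive climatological probability. Then $T(G)$ consists of the pairs $1\le s\le t\le N-1$. We call a forecast *generic* if none of its contrasts is zero. A two-tail score is *positively weighted* if $\nu$ gives positive mass to every pair.

**Theorem 1.** *Suppose that $G$ gives positive probability to every category in $[N]$, and fix a positively weighted two-tail score. For $F,\tilde F\in\mathcal P$, the following are equivalent.*

*(a) $D_S(F,\tilde F)=0$ for every $S\in\mathcal S(G,\mathcal P)$.*

*(b) $D_{\mathrm{TTS}}(F,\tilde F)=0$.*

*(c) $\operatorname{sgn}\Delta_{s,t}(\tilde F)=\operatorname{sgn}\Delta_{s,t}(F)$ whenever $\Delta_{s,t}(F)\ne0$.*

*If these conditions hold and $F$ is generic, then $S(F,y)=S(\tilde F,y)$ for every $S\in\mathcal S(G,\mathcal P)$ and every $y\in[N]$.*

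The substance of the theorem is that (c) implies (a). A rule is allowed to depend on the forecast probabilities in an arbitrary way, yet the three requirements force it to treat a generic forecast as a finite list of signs.

To compare this limit with the GDS, let $A(j,k)$ be the number of acyclic orientations of the complete bipartite graph with parts of sizes $j$ and $k$, and put
$$K_N=\sum_{\chi=1}^N A(\chi-1,N-\chi).$$

**Corollary 1.** *Under the hypotheses of Theorem 1, let $F$ range over the generic forecasts that have a crossing point. For each $S\in\mathcal S(G,\mathcal P)$, the vector $S(F,\cdot)$ takes at most $K_N$ values. A positively weighted two-tail score takes exactly $K_N$ values, while the GDS takes at most $N$. Moreover, $K_N=N^{(1+o(1))N}$.*

| number of categories $N$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| classes for the GDS | 3 | 4 | 5 | 6 |
| optimum $K_N$ | 4 | 10 | 32 | 126 |

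*Table 1: The greatest number of distinguishable classes of generic forecasts with a crossing point.*

## 5 Optimal forecasts for real-valued outcomes

### 5.1 Collapse onto a crossing point

The next result holds for any $I$ and any climatology, including one with an atom at zero, as arises for precipitation.

**Theorem 2.** *Suppose that $S$ is proper and sensitive to distance on $\mathcal P_0$. Let $F,H\in\mathcal P_0$, where $H$ is concentrated on the crossing points of $F$. Let $P=\varepsilon F+(1-\varepsilon)H$ with $0<\varepsilon<1$.*

*(i) We have $D_S(F,P)\le D_S(G,P)$.*

*(ii) If $S$ is also equitable with respect to $G$, then $D_S(F,P)=D_S(H,P)=0$.*

The main case is $H=\delta_\chi$. Part (i) is then a lower bound on inequitability. If a rule charges a forecaster who believes $F$ an amount $d$ for the overconfident report $P$, then two of its expected scores under climatology differ by at least $d$.

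Both parts are sharp. In (i), equality holds when $F=G$, and both sides are then positive for the CRPS if $H\ne G$. In (ii), the value $\varepsilon=0$ cannot be allowed. Indeed $\Delta_{s,t}(\delta_\chi)=0$ whenever $s<\chi\le t$. So (1) gives $D_{\mathrm{TTS}}(F,\delta_\chi)>0$ if $F$ has nonzero contrasts on a set of such pairs with positive $\nu$-measure.

### 5.2 Censored climatologies and normal forecasts

Now let $I=\mathbb R$. Let $(J_\lambda)$ be nonempty closed intervals, indexed by an open interval $\Lambda$, with $J_\lambda\supseteq J_{\lambda'}$ whenever $\lambda\le\lambda'$. Let $W_\lambda$ be the distribution of the point of $J_\lambda$ nearest to $Y$, when $Y$ has distribution $G$. For a probability measure $\pi$ on $\Lambda$, put
$$F_\pi=\int_\Lambda W_\lambda\,\mathrm d\pi(\lambda).$$
Informally, the intervals specify where the forecast concentrates, and $\pi$ specifies how strongly.

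We say that $\mathcal P_0$ is *closed under components* if $\varepsilon F+(1-\varepsilon)H\in\mathcal P_0$, with $F,H\in\mathcal P$ and $0<\varepsilon<1$, implies $F\in\mathcal P_0$. Examples are $\mathcal P$ and the class of distributions with finite mean.

**Theorem 3.** *Suppose that $\mathcal P_0$ is closed under components and contains $F_\pi$ and $F_{\tilde\pi}$, constructed from the same nested intervals. If $\pi$ is absolutely continuous with respect to $\tilde\pi$, then $D_S(F_\pi,F_{\tilde\pi})=0$ for every $S\in\mathcal S(G,\mathcal P_0)$.*

**Corollary 2.** *Let $G=\mathcal N(m,\sigma^2)$, $F=\mathcal N(v,w^2)$ and $\tilde F=\mathcal N(\tilde v,\tilde w^2)$ be distinct, with $0<w,\tilde w\le\sigma$. Suppose that $\mathcal P_0$ contains them and is closed under components. Then $D_S(F,\tilde F)=0$ for every $S\in\mathcal S(G,\mathcal P_0)$ if and only if*

*(A) $v=\tilde v=m$, or*

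*(B) $w=\tilde w=\sigma$ and $(v-m)(\tilde v-m)>0$.*

*In all other cases $D_{\mathrm{TTS}}(F,\tilde F)>0$, provided that $\nu$ gives positive mass to every nonempty open subset of $\{s<t\}$.*

## 6 Examples

### 6.1 Tercile forecasts

Let $G$ be uniform on three categories. The contrasts compare the forecast probabilities $r_1$ and $r_3$ with $1/3$ and with each other. The GDS omits the last comparison. It therefore gives identical scores to $(0.05,0.65,0.30)$ and $(0.30,0.65,0.05)$, which a positively weighted two-tail score separates. On the other hand, Theorem 1 shows that every rule in $\mathcal S(G,\mathcal P)$ gives identical scores to $(0.30,0.38,0.32)$ and $(0.001,0.997,0.002)$, whatever is observed.

Now give the pairs $(1,1)$, $(2,2)$ and $(1,2)$ the weights $1$, $1$ and $2$. Direct substitution yields
$$\big(\mathrm{TTS}(\delta_x,y)\big)_{x,y}=\frac19\begin{pmatrix}0&3&15\\9&0&9\\15&3&0\end{pmatrix}.$$
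Taggart and Loveday (2026, proof of Proposition 6) show that this matrix is equivalent to the tercile LEPSCAT score of Potts et al. (1996), and that it is not of GDS form. The two-tail score therefore extends tercile LEPSCAT to a proper, equitable rule for probability forecasts.

### 6.2 Temperature forecasts

Figure 2a of Taggart and Loveday (2026) takes $G=\mathcal N(20,10^2)$ and $F=\mathcal N(28,4^2)$. It shows four normal alternatives, with standard deviations $1$, $2$, $6$ and $9$, that tie with $F$ under the diagonal score. A two-tail score with $\nu$ as in Corollary 2 penalizes all four, so these ties are avoidable.

The crossing point of $F$ is $100/3$. By Theorem 2, the report $0.001F+0.999\,\delta_{100/3}$ is optimal under $F$ for every rule in $\mathcal S(G,\mathcal P)$. This tie is unavoidable.

## 7 Discussion

### 7.1 Scope of the results

Sensitivity to distance cannot be dropped from Theorem 1. Regard categorical forecasts as vectors and centre the classical spherical score at climatology:
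$$S(F,y)=-\frac{\langle F-G,\delta_y-G\rangle}{\|F-G\|},\qquad S(G,y)=0.$$
This rule is equitable. By the Cauchy–Schwarz inequality it is proper, and for $F\ne G$ a report $\tilde F$ is optimal only if $\tilde F-G$ is a positive multiple of $F-G$. For $N\ge3$ it distinguishes infinitely many classes of generic forecasts. By Theorem 1, any proper equitable rule that does so must sometimes punish a move of probability towards the observation.

Theorem 1 identifies all unavoidable ties for categorical outcomes. We have not obtained such a description for arbitrary forecasts on the real line. There, our obstructions and our construction are shown to match only for the normal forecasts of Corollary 2.

### 7.2 Summary and recommendations

1. If a rule for ordered categories must be proper, equitable and sensitive to distance, a positively weighted two-tail score detects every misspecification that can be detected.
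2. No rule with these three properties should be the only criterion for tuning forecast spread, because none penalizes partial collapse onto a crossing point. A strictly proper rule should be used alongside it.

## Appendix A: Proofs of results

*Proof of Proposition 1.* Fix $(s,t)$ and drop the subscripts. We have $0\le E\le1$ and
$$\mathbb E_F E(\tilde F,Y)=qF(s)-\kappa(\tilde F)\Delta(F).$$
Hence $D_E(F,\tilde F)=(\kappa(F)-\kappa(\tilde F))\Delta(F)$, which equals the integrand of (1). This proves propriety. It also proves equitability, since $\Delta(G)=0$.

Suppose that $F'$ is closer to $y$ than $F$. If $y\le s$, then $F'\ge F$ at both $s$ and $t$, so $\kappa(F')\ge\kappa(F)$ and the penalty $(1-\kappa)q$ does not increase. If $y>t$, then $F'\le F$ at both points and the penalty $\kappa p$ does not increase. If $s<y\le t$, both penalties are zero. Integrating against $\nu$ completes the proof. ∎

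### A.1 Categorical outcomes

We show that the optimal expected reward is linear on one open set, and then propagate linearity across boundaries. At each boundary, sensitivity to distance determines both the orientation of the boundary and the behaviour just beyond it.

Fix $S\in\mathcal S(G,\mathcal P)$, and let $c$ be its expected score under $G$. Regard distributions and functions on $[N]$ as vectors in $\mathbb R^N$. Let $R(F)$ have entries $R_y(F)=c-S(F,y)$, so that $\langle R(F),G\rangle=0$. For a nonzero vector $z\ge0$, put $R(z)=R(z/\sum_y z_y)$. Define
$$V(u)=\sup_{F\in\mathcal P}\langle R(F),u\rangle,\qquad u\in\mathbb R^N.$$
Then $V$ is convex and positively homogeneous, and
$$V(u+\beta G)=V(u)\qquad\forall\beta\in\mathbb R.\tag{2}$$
Propriety gives $V(z)=\langle R(z),z\rangle$ for nonzero $z\ge0$, so $R(z)$ is a subgradient of $V$ at $z$. Since $u+\beta G$ is positive for large $\beta$, the function $V$ is finite everywhere. It is therefore Lipschitz and differentiable almost everywhere. By (2), its gradients are orthogonal to $G$.

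Call a pair of vectors $(h,k)$ *complementary* if
$$V(u+\sigma h+\tau k)-V(u+\sigma h)-V(u+\tau k)+V(u)\ge0\qquad\forall u\in\mathbb R^N,\ \sigma,\tau\ge0.$$
If $(h,k)$ is complementary, then so are $(k,h)$ and $(-h,-k)$. For fixed $h$, telescoping shows that the complementary vectors $k$ form a convex cone, and by (2) this cone contains $\pm G$. Dividing by $\sigma$ and letting $\sigma\downarrow0$ gives
$$\langle\nabla V(u+k),h\rangle\ge\langle\nabla V(u),h\rangle\tag{3}$$
whenever $(h,k)$ is complementary and both gradients exist.

For $1\le t<N$, let $b_t=\delta_t-\delta_{t+1}$. Let $\omega_{y,t}=1$ if $y\le t$, and $\omega_{y,t}=-1$ otherwise.

**Lemma 1.** *The pairs $(\delta_y,\omega_{y,t}b_t)$ and $(b_t,\omega_{y,t}\delta_y)$ are complementary for all $y$ and $t$.*

*Proof.* It suffices to treat the first pair. Fix $u$, $\sigma$ and $\tau$, and put $u'=u+\tau\omega_{y,t}b_t$. By (2), we may assume that $u$ and $u'$ are positive. A finite convex function on a line is the integral of any selection of its subgradients. So for $z=u$ and $z=u'$,
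$$V(z+\sigma\delta_y)-V(z)=\int_0^\sigma R_y(z+\xi\delta_y)\,\mathrm d\xi.$$
The vectors $u'+\xi\delta_y$ and $u+\xi\delta_y$ have the same total mass, and their cumulative sums differ only at $t$. The first sum is at least the second if $t\ge y$, and at most the second if $t<y$. After normalization, the first vector is therefore closer to $y$. Sensitivity to distance gives $R_y(u'+\xi\delta_y)\ge R_y(u+\xi\delta_y)$, and we integrate this inequality. ∎

**Lemma 2.** *$V$ is linear on the open convex cone $O$ of vectors $u$ for which $u_y/G_y$ is strictly decreasing in $y$, where $G_y$ is the probability of category $y$.*

*Proof.* Let $k\in O$, and choose $\beta$ between $k_t/G_t$ and $k_{t+1}/G_{t+1}$. Then $k-\beta G$ is a nonnegative combination of the vectors $\omega_{y,t}\delta_y$. By Lemma 1, $(b_t,k)$ is complementary.

Let $V$ be differentiable at $u,u'\in O$. For large $\lambda$ we have $\lambda u-u'\in O$, and homogeneity gives $\nabla V(\lambda u)=\nabla V(u)$. By (3), $\langle\nabla V(u)-\nabla V(u'),b_t\rangle\ge0$. Exchanging $u$ and $u'$ gives equality. The difference of the gradients is thus orthogonal to $b_1,\dots,b_{N-1}$ and $G$, which span $\mathbb R^N$. Hence $\nabla V$ is almost everywhere constant on $O$. So $V$ is affine on $O$, and by homogeneity it is linear there. ∎

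Suppose now that $V=\langle v,\cdot\rangle$ on some nonempty open set. By convexity, $U=V-\langle v,\cdot\rangle$ is nonnegative. Its zero set $C(v)$ is a closed convex cone with nonempty interior. By (2), $\langle v,G\rangle=0$, so $U$ and $C(v)$ are invariant under translation by multiples of $G$.

**Lemma 3.** *Let $u_0$ be a boundary point at which $C(v)$ has a unique supporting hyperplane, with outward normal $n$. Then $n$ is a nonzero multiple of some $a_{s,t}$. Moreover, $V$ is linear on $\{u\in B:\langle n,u\rangle>0\}$ for some open ball $B$ centred at $u_0$.*

*Proof.* Write $C=C(v)$. Since $C$ is a cone invariant along $G$, we have $\langle n,u_0\rangle=\langle n,G\rangle=0$.

If $\langle n,k\rangle<0$, then $u_0+\tau k\in\operatorname{int}C$ for all small $\tau>0$. Otherwise, by convexity, the whole ray would miss $\operatorname{int}C$. Separating the two would then give a second supporting hyperplane at $u_0$.

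*Step 1: directions in which $U$ is locally constant.* Call $h$ *blocked* if there are complementary pairs $(h,k_+)$ and $(h,k_-)$ with $\langle n,k_+\rangle>0>\langle n,k_-\rangle$. Suppose that $h$ is blocked. For some $\tau>0$ and all $u$ near $u_0$, both $u+\tau k_-$ and $u-\tau k_+$ lie in $\operatorname{int}C$, where the gradient is $v$. If $V$ is differentiable at such a point $u$, then (3) gives
$$\langle v,h\rangle=\langle\nabla V(u+\tau k_-),h\rangle\ge\langle\nabla V(u),h\rangle\ge\langle\nabla V(u-\tau k_+),h\rangle=\langle v,h\rangle.$$
Thus $\langle\nabla U,h\rangle=0$ almost everywhere near $u_0$. As $U$ is Lipschitz, it is constant in the direction $h$ on a ball about $u_0$. In particular $u_0\pm\xi h\in C$ for small $\xi$, so $\langle n,h\rangle=0$.

*Step 2: the form of $n$.* The vector $n$ is nonzero and orthogonal to $G$, so it is not constant. Let $s$ and $t$ be the least and greatest indices $r$ with $n_r\ne n_{r+1}$. For $r\in\{s,t\}$, Step 1 shows that $b_r$ is not blocked. By Lemma 1, the numbers $\omega_{y,r}n_y$, $y\in[N]$, are then all nonnegative or all nonpositive.

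If $n_1=0$, then $n$ vanishes for $y\le s$ and has one sign for $y>s$. This contradicts $\langle n,G\rangle=0$. Being blocked is unaffected by the sign of $n$, so in this step and the next we may assume that $n_1>0$.

Since $\omega_{1,r}=1$, we obtain $n_y\le0$ for $y>s$ and $n_y\ge0$ for $y\le t$. Hence $n$ is constant for $y\le s$, zero for $s<y\le t$ and constant for $y>t$. Orthogonality to $G$ makes it a positive multiple of $a_{s,t}$.

*Step 3: enough directions are blocked.* By Lemma 1 and the form of $n$, the following vectors $h$ are blocked.

| $h$ | $k_+$ | $k_-$ |
|---|---|---|
| $b_r$ with $r<s$ | $\delta_1$ | $-\delta_s$ |
| $b_r$ with $r>t$ | $-\delta_N$ | $\delta_r$ |
| $\delta_y$ with $s<y\le t$ | $b_t$ | $-b_s$ |

A vector orthogonal to all these $h$ is constant on each tail and zero in between. If it is also orthogonal to $G$, it is a multiple of $n$. By Step 1, $\nabla U$ is therefore parallel to $n$ almost everywhere in some ball $B$ about $u_0$.

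*Step 4: linearity beyond the boundary.* It follows that $U(u)=\psi(\langle n,u\rangle)$ on $B$ for some function $\psi$. Take $u\in B$ with $x=\langle n,u\rangle>0$. For $\lambda$ near $1$ we have $\lambda u\in B$, so homogeneity gives $\psi(\lambda x)=\lambda\psi(x)$. Thus $\psi(x)/x$ is locally constant on the interval of such $x$, and hence constant. So $U$ and $V$ are linear on the stated half-ball. ∎

Call the hyperplanes $\{u:\langle a_{s,t},u\rangle=0\}$ *walls*, and call the connected components of the complement of their union *chambers*.

**Lemma 4.** *$V$ is linear on the closure of every chamber.*

*Proof.* A closed convex subset of $\mathbb R^N$ with nonempty interior is the intersection of its tangent half-spaces, meaning its supporting half-spaces at points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). By Lemma 3, each set $C(v)$ is therefore an intersection of half-spaces bounded by walls. Consequently, if $V$ is linear on a nonempty open subset of a chamber, then it is linear on the closure of that chamber. By Lemma 2, this holds for at least one chamber.

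Suppose that it holds for a chamber $K$, with $K\subseteq C(v)$. Let $K'$ be an adjacent chamber. This means that some point $u_0$ lies on exactly one wall, and that this wall divides a small ball about $u_0$ into one half in $K$ and one half in $K'$.

If $u_0\in\operatorname{int}C(v)$, then $V$ is linear on an open subset of $K'$. Otherwise $u_0$ is a boundary point of $C(v)$. Since $C(v)$ contains a half-ball about $u_0$, the wall is its only supporting hyperplane there. Lemma 3 then shows again that $V$ is linear on an open subset of $K'$. In both cases $V$ is linear on the closure of $K'$.

Finally, any two chambers are joined by a segment avoiding all intersections of distinct walls, and hence by a chain of adjacent chambers. ∎

*Proof of Theorem 1.* Proposition 1 shows that (a) implies (b). Equation (1) shows that (b) implies (c), because the three values of $\kappa_{s,t}$ are distinct.

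Assume (c), and choose a chamber whose closure contains $\tilde F$. This closure is defined by one weak sign condition for each contrast. By (c), it also contains $F$, and it contains $\tilde F-\eta F$ for small $\eta>0$. Lemma 4 and the definition of $V$ give
$$V(\tilde F)-\eta V(F)=V(\tilde F-\eta F)\ge\langle R(\tilde F),\tilde F-\eta F\rangle=V(\tilde F)-\eta\langle R(\tilde F),F\rangle.$$
Hence $D_S(F,\tilde F)=V(F)-\langle R(\tilde F),F\rangle\le0$. Together with propriety, this proves (a).

If $F$ is also generic, then $F$ and $\tilde F$ lie in the same chamber. The subgradients $R(F)$ and $R(\tilde F)$ both equal the gradient of $V$ on that chamber. ∎

*Proof of Corollary 1.* Put $x_t=F(t)-G(t)$, so that
$$\Delta_{s,t}(F)=(1-G(t))\,x_s+G(s)\,x_t.$$
A generic $F$ with crossing point $\chi$ has $x_t<0$ for $t<\chi$ and $x_t>0$ for $\chi\le t<N$. The GDS depends only on these signs, so it takes at most $N$ values.

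The signs of the contrasts with $t<\chi$ or $s\ge\chi$ are determined by $\chi$. For $s<\chi\le t$, the contrast compares $-x_s/G(s)$ with $x_t/(1-G(t))$. These $N-1$ quantities can take any sufficiently small positive values. The possible sign patterns therefore correspond exactly to the acyclic orientations of the complete bipartite graph on $\{s<\chi\}$ and $\{t\ge\chi\}$. Theorem 1 gives the upper bound $K_N$, and (1) shows that it is attained.

Every acyclic orientation is induced by a linear order, so $K_N\le N!$. Now take parts of sizes $j=\lfloor(N-1)/2\rfloor$ and $k=\lceil(N-1)/2\rceil$. There are at least $j!\,k!$ linear orders that alternate between the parts. Each can be recovered from its orientation, because consecutive vertices are adjacent. Thus $K_N\ge j!\,k!$, and Stirling's formula completes the proof. ∎

### A.2 Real-valued outcomes

For a positive multiple $M$ of a distribution in $\mathcal P_0$, define
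$$e(M)=\inf_{Q\in\mathcal P_0}\int S(Q,y)\,\mathrm dM(y),$$
and put $e(0)=0$. By propriety, the infimum is attained at the normalization of $M$.

*Proof of Theorem 2.* For $Q\in\{F,G\}$ and $\tau\ge0$, let $Q_\tau=(Q+\tau H)/(1+\tau)$. The function $\tau\mapsto e(Q+\tau H)$ is finite and is an infimum of affine functions. It is therefore concave and continuous on $[0,\infty)$, and absolutely continuous on bounded intervals. It has supergradient $\mathbb E_H S(Q_\tau,Y)$ at $\tau$, and this equals its derivative almost everywhere.

Since $F_\tau-G_\tau=(F-G)/(1+\tau)$, the forecast $F_\tau$ is closer than $G_\tau$ to every crossing point of $F$. Hence $\mathbb E_H S(F_\tau,Y)\le\mathbb E_H S(G_\tau,Y)$. Integrating over $[0,\beta]$, where $\beta=(1-\varepsilon)/\varepsilon$, gives
$$e(F+\beta H)-e(F)\le e(G+\beta H)-e(G).\tag{4}$$
Because $F_\beta=P$, the left side equals $D_S(F,P)+\beta\,\mathbb E_H S(P,Y)$. Using the report $P$ in the infimum shows that the right side is at most $D_S(G,P)+\beta\,\mathbb E_H S(P,Y)$. This proves (i).

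If $S$ is equitable, then $e(G+\beta H)=e(G)+\beta e(H)$. So (4) becomes $D_S(F,P)+\beta D_S(H,P)\le0$, and propriety gives (ii). ∎

*Proof of Theorem 3.* For an interval $B\subseteq\Lambda$, put $M_B=\int_BW_\lambda\,\mathrm d\tilde\pi(\lambda)$. If $M_B\ne0$, its normalization lies in $\mathcal P_0$ by closure under components.

Let $B$ and $B'$ be disjoint intervals with $B$ to the left of $B'$. We claim that
$$e(M_B+M_{B'})=e(M_B)+e(M_{B'}).\tag{5}$$
We may assume that both measures are nonzero. Choose $\lambda_0$ with $\sup B\le\lambda_0\le\inf B'$. Every point of $J_\lambda$ is a crossing point of $W_\lambda$. By nesting, every point of $J_{\lambda_0}$ is therefore a crossing point of the normalization of $M_B$. Also, $M_{B'}$ is concentrated on $J_{\lambda_0}$. By Theorem 2(ii), a single report is optimal under both measures, which proves (5).

Given an interval $B$, split $\Lambda$ into consecutive intervals $B_-$, $B$ and $B_+$, possibly empty. Two applications of (5) give
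$$\int S(F_{\tilde\pi},y)\,\mathrm dM_\Lambda(y)=e(M_\Lambda)=e(M_{B_-})+e(M_B)+e(M_{B_+}).$$
The integral on the left splits into three parts, each at least the corresponding term on the right. So equality holds in each part, and $F_{\tilde\pi}$ is optimal under $M_B$. In particular,
$$\int_B\mathbb E_{W_\lambda}\big[S(F_\pi,Y)-S(F_{\tilde\pi},Y)\big]\,\mathrm d\tilde\pi(\lambda)\ge0.$$
The integrand is $\tilde\pi$-integrable and $B$ is arbitrary. The integrand is therefore nonnegative $\tilde\pi$-almost everywhere, and hence $\pi$-almost everywhere. Integrating it against $\pi$ gives $D_S(F_\pi,F_{\tilde\pi})\le0$, and propriety gives equality. ∎

*Proof of Corollary 2.* We may take $m=0$ and $\sigma=1$.

In case (A), we have $w,\tilde w<1$. Take $\Lambda=(-\infty,0)$ and $J_\lambda=[\lambda,-\lambda]$. In case (B) with $v>0$, take $\Lambda=\mathbb R$ and $J_\lambda=[\lambda,\infty)$. The case $v<0$ uses the mirror images of these intervals.

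In each case the likelihood ratio $\ell=F'/G'$ is strictly increasing on $\Lambda$ and tends to $0$ at $-\infty$. The ratio $\rho(z)=F(z)/G(z)$ is the $G$-average of $\ell$ over $(-\infty,z]$. Hence $\rho'=(\ell-\rho)G'/G>0$, and $\rho$ increases from $0$ to $1$ across $\Lambda$.

Let $\pi$ have CDF $\rho$. For $z\in\Lambda$ we have $W_\lambda(z)=G(z)\mathbb 1\{\lambda\le z\}$, so $F_\pi(z)=F(z)$. Thus $F_\pi=F$, using symmetry about zero in case (A). In the same way $\tilde F=F_{\tilde\pi}$, with the same intervals. Both $\pi$ and $\tilde\pi$ have positive densities, so Theorem 3 applies.

For the remaining assertions, suppose that $D_{\mathrm{TTS}}(F,\tilde F)=0$ with $\nu$ as stated. By (1) and continuity, $\Delta_{s,t}(F)\Delta_{s,t}(\tilde F)\ge0$ for all $s\le t$. On the diagonal, $\Delta_{z,z}(F)$ has the sign of $(1-w)z-v$.

For distant thresholds, we use the normal tail estimate $\Phi(-x)\sim\Phi'(x)/x$. For fixed $z$ and $r\to\infty$, it gives
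$$\ln\frac{F(z-r)}{G(z-r)}-\ln\frac{1-F(z+r)}{1-G(z+r)}=\frac{2r}{w^2}\big((1-w^2)z-v\big)+o(1).$$
So $\Delta_{z-r,z+r}(F)$ eventually has the sign of $(1-w^2)z-v$, whenever this is nonzero. The same statements hold for $\tilde F$.

None of these affine functions of $z$ is identically zero, since $F,\tilde F\ne G$. Two such functions that never have opposite signs are positive multiples of each other. Hence there are $k,k'>0$ with
$$(1-\tilde w,\ \tilde v)=k\,(1-w,\ v),\qquad(1-\tilde w^2,\ \tilde v)=k'\,(1-w^2,\ v).$$
If $v=0$, then (A) holds. If $v\ne0$, then $k=k'$, and $w=1$ gives (B). If $v\ne0$ and $w\ne1$, division gives $1+\tilde w=1+w$. Then $k=1$ and $\tilde F=F$, contrary to hypothesis. ∎
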